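# How Far the Three-Valued Dual for Smoothing with the Order Restriction Extends beyond Two Way Tables

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chung proved that the least $L_1$ error of an additive fit with ordered effects to a two way table equals the maximum of a dual problem whose cell variables take only the values $0,\pm1$. We consider tables of format $n_1\times\cdots\times n_d$ with $d\ge3$ and $n_1\ge\cdots\ge n_d\ge2$. The equality holds for all data exactly when the format is $n\times2\times2$. For every other format the largest relative gap is $\sqrt{n_2n_3}/(n_1\cdots n_d)$, up to factors depending only on $d$, with or without the order restriction.

## 1. Introduction

Let a table of real data $a=(a_x)$ be indexed by $X=\{1,\dots,n_1\}\times\cdots\times\{1,\dots,n_d\}$, where $n_1\ge\cdots\ge n_d\ge2$, and put $N=|X|$. We look for nondecreasing functions $r^1,\dots,r^d$ which minimize

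$$(P):\quad \sum_{x\in X}\bigl|a_x-r^1(x_1)-\cdots-r^d(x_d)\bigr|.$$

For $d=2$, flow methods for the problem without the order restriction are due to Kemperman [2] and Fink [3]. Chung [1] solved the restricted problem. His duality theorem certifies the minimum by a table with entries $0,\pm1$, and his algorithm moves among such tables. For $d\ge3$ linear programming still gives a certificate with real entries. We ask how much is lost by insisting on three values.

Multiway tables are known to lose the integrality properties of two way tables; see Cox [4] and De Loera and Onn [5]. Hoşten and Sturmfels [6] and Sullivant [7] measure the additive gap for a fixed objective as the margins vary. Here the constraints are fixed and the objective varies, and we know of no earlier estimate of this gap.

For $d\ge3$ we show that the largest relative gap vanishes in the format $n\times2\times2$. In every other format it lies between

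$$\frac1{27}\cdot\frac{\sqrt{n_2n_3}}{N}\qquad\text{and}\qquad C_d\,\frac{\sqrt{n_2n_3}}{N},$$

where $C_d$ depends only on $d$. Thus a gap which is zero for $n\times n$ tables has order $n^{-3/2}$ for $n\times n\times2$ tables and order $n^{-2}$ for $n\times n\times n$ tables. We do not determine the best constants. The upper bound comes from a randomized algorithm on Chung's network. For $n\times n\times n$ tables we also show that it is NP-hard to approximate the three-valued dual within a factor $1-c/n^2$, for some absolute $c>0$.

The lower bound uses an inequality modulo one of Gomory's type [8]. The rounding combines the dropping of constraints of Beck and Fiala [9], unbiased moves as in [10], and the cutting of long alternating paths used for matchings with side constraints in [11] and [12]. These methods leave errors in some constraints, whereas a dual solution must be exactly feasible. We remove the errors with the help of cells set aside in advance, in the spirit of the absorbing method [13]. Standard facts on flows can be found in Rockafellar [14].

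## 2. Dual Problem

This section states the dual and gives the examples. From now on $d\ge3$.

For a table $w$ and $S\subseteq X$ let $w(S)=\sum_{x\in S}w_x$. The sets $\{x:x_t=i\}$ are the *slices* of factor $t$, and the sums of $w$ over them are its *margins*. Its *partial sums* are
$$b^t_i(w)=w(\{x:x_t\le i\}),\qquad 0\le i\le n_t.$$
Written for $d$ factors, the dual of [1] is

$$(D):\quad\max\ \langle a,w\rangle=\sum_x a_xw_x$$

subject to

$$(D\text{-}1):\ w_x\in\{0,\pm1\}\ \text{ for all }x,$$
$$(D\text{-}2):\ b_i^t(w)\ge0\ \text{ for all }t,i,$$
$$(D\text{-}3):\ w(X)=0.$$

Let $P(a)$ and $D(a)$ be the optimal values. Without the order restriction, (D-2) is replaced by the vanishing of all margins, and the values are written $P_0(a)$ and $D_0(a)$. The *gaps* of the format are
$$\gamma=\sup_{P(a)>0}\Bigl(1-\frac{D(a)}{P(a)}\Bigr),\qquad \gamma_0=\sup_{P_0(a)>0}\Bigl(1-\frac{D_0(a)}{P_0(a)}\Bigr).$$

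Let $Q$ be the polytope of all $w\in[-1,1]^X$ satisfying (D-2) and (D-3), and let $Q_0$ be its face on which all margins vanish. If $z_x=a_x-\sum_tr^t(x_t)$ and $w(X)=0$, summation by parts gives

$$\langle a,w\rangle=\langle z,w\rangle-\sum_t\sum_{1\le i<n_t}\bigl(r^t(i+1)-r^t(i)\bigr)\,b^t_i(w).\tag{2.1}$$

The optimality conditions of [1] take the following form.

CONDITION A: $\langle z,w\rangle=\|z\|_1$.

CONDITION B: $b^t_i(w)=0$ whenever $r^t(i+1)\ne r^t(i)$.

LEMMA 2.1. *We have $P(a)=\max_{w\in Q}\langle a,w\rangle$ and $P_0(a)=\max_{w\in Q_0}\langle a,w\rangle$. In either problem, an optimal fit and a maximizing $w$ satisfy Conditions A and B.*

This is linear programming duality together with (2.1).

Examples pass from the unrestricted problem to the restricted one by adding a trend. Put $a'_x=a_x+\|a\|_1(x_1+\cdots+x_d)$. By (2.1), a table feasible for (D) with a nonzero partial sum has $\langle a',w\rangle\le\langle a,w\rangle-\|a\|_1\le0$. A table with zero margins has $\langle a',w\rangle=\langle a,w\rangle$. Hence

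$$D(a')=D_0(a).\tag{2.2}$$

LEMMA 2.2. *In the format $n\times2\times2$, we have $\gamma=\gamma_0=0$.*

PROOF: It suffices to show that every vertex $w$ of $Q$ is integral. Put $y=(w+1)/2$ and $Y=\{x:0<y_x<1\}$.

The vanishing partial sums of factor 1 divide $X$ into blocks. The tight constraints among (D-2) and (D-3) are equivalent to equations $y(S)=|S|/2$, where $S$ runs over the blocks and at most two slices of factors 2 and 3. All right hand sides are integers, and the equations determine $y$ on $Y$ from its other entries.

Choose a nonsingular square subsystem on $Y$ which includes all the blocks meeting $Y$. In each such block, subtract the column of one cell of $Y$ from the columns of the others. The determinant reduces, up to sign, to one of order at most two with entries $0,\pm1$. So it is $\pm1$ or $\pm2$, and $2y$ is integral. ∎

Write $\|y\|_{\mathbb Z}$ for the distance from a real number $y$ to the nearest integer. An *obstruction* is a pair $(\varphi,u)$, where $\varphi_x=\sum_t\varphi^t(x_t)$ is an additive table and $u\in Q_0$, such that

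$$u_x=\pm1\ \text{ whenever }\varphi_x\notin\mathbb Z,\qquad \sum_{x:\,\varphi_x\in\mathbb Z}\varphi_xu_x\equiv\pm\tfrac13\pmod 1.$$

Its *weight* is $A=\sum_x\|\varphi_x\|_{\mathbb Z}$.

LEMMA 2.3. *If a format has an obstruction of weight $A$, then $\gamma,\gamma_0\ge1/(3A)$.*

PROOF: Take the data $a_x=\|\varphi_x\|_{\mathbb Z}\,u_x$. Since $\langle a,u\rangle=\|a\|_1=A$, we have $P_0(a)=A$.

Let $w$ satisfy (D-1) and have zero margins. Then $\langle\varphi,w-u\rangle=0$, and $w_x-u_x$ is an integer wherever $\varphi_x$ is not. Therefore

$$A-\langle a,w\rangle=\sum_{\varphi_x\notin\mathbb Z}\|\varphi_x\|_{\mathbb Z}|w_x-u_x|\ge\Bigl\|\sum_{\varphi_x\notin\mathbb Z}\varphi_x(w_x-u_x)\Bigr\|_{\mathbb Z}=\Bigl\|\sum_{\varphi_x\in\mathbb Z}\varphi_x(w_x-u_x)\Bigr\|_{\mathbb Z}=\frac13 .$$

So $0\le D_0(a)\le A-1/3$, which gives the bound for $\gamma_0$. Fitting the trend itself shows that $P(a')\le A$, while $P(a')\ge P_0(a')=P_0(a)=A$. Now (2.2) gives the bound for $\gamma$. ∎

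LEMMA 2.4. *Every format other than $n\times2\times2$ has an obstruction of weight at most $9N/\sqrt{n_2n_3}$.*

PROOF: *Adding factors.* An obstruction extends to any further factors. Let $\varphi$ be independent of the new coordinates, and multiply $u$ by a $\pm1$ valued function of them whose sum is 1 or 2. All margins still vanish, the congruence still holds, and the weight per cell is unchanged.

*The basic example.* Consider a format $m\times n\times\ell$, with no assumption on the order of its sides. Let $q$ be an odd multiple of 3. Assume that $\ell\ge2$ and $m,n\ge q$. If $\ell$ is odd, assume also that each of $m,n$ which is even is at least $2q$.

Divide $\{1,\dots,m\}$ into nonempty classes numbered $0,\dots,q-1$. The classes $1,\dots,q-1$ have two elements each if $\ell$ is odd and $m$ is even, and one element each otherwise. For odd $\ell$, the size of every class then has the parity of $m$. Divide $\{1,\dots,n\}$ in the same way. Denote the class numbers by $\mu(i)$ and $\nu(j)$, and put

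$$\varphi_{ijk}=\frac{\mu(i)-\nu(j)+\mathbf 1_{k=1}}{q}.$$

Since $\|\cdot\|_{\mathbb Z}$ is subadditive and at most $1/2$,

$$\frac1{mn\ell}\sum\|\varphi_{ijk}\|_{\mathbb Z}\le\frac1{q\ell}+\frac qm+\frac qn.\tag{2.3}$$

Choose representatives $i_h,j_h$ of the classes, with $h$ read modulo $q$. Let $\alpha=2/3$ if $mn$ is odd and $\alpha=1/3$ if $mn$ is even. Define

$$(u_{ij1},u_{ij2})=\begin{cases}(-1,-\alpha)&\text{at }(i_h,j_h),\\ (\alpha,1)&\text{at }(i_h,j_{h+1}),\\ (\theta_{ij},-\theta_{ij})&\text{elsewhere,}\end{cases}$$

where the $mn-2q$ signs $\theta_{ij}=\pm1$ have sum $q(1-\alpha)$. Such signs exist, since this integer has the parity of $mn$ and $mn-2q\ge q$. Each of these two slices has sum zero, and together they contribute zero to every margin of the first two factors.

It remains to fill the slices $k\ge3$.

- If $\ell$ is even, use pairs $v,-v$, where $v$ has sum zero and entries $\pm1$, except possibly for a zero at $(i_0,j_0)$.
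- If $\ell$ is odd, consider the bipartite graph joining $i$ to $j$ when $\mu(i)\ne\nu(j)$. All its degrees are even. An Eulerian orientation gives a matrix with zero row and column sums, with entries $\pm1$ on the edges and $0$ elsewhere. Use it in each slice.

Now $u\in Q_0$, and $u=\pm1$ wherever $\varphi$ is not an integer. At the nonintegral entries of $u$ we have $\varphi=0$, with one exception: at $(i_{q-1},j_0,1)$ we have $\varphi=1$ and $u=\alpha$. So $(\varphi,u)$ is an obstruction.

*Case 1: $n_2\ge6$.* Take $(m,n,\ell)=(n_2,n_1,n_3)$ and $s=\sqrt{n_2/n_3}$. Let $q$ be the largest odd multiple of 3 not exceeding $\max(3,s)$. Then $2q\le n_2$ and $s/3\le q\le3s$. The right side of (2.3) is at most $9/\sqrt{n_2n_3}$.

In the remaining cases $\sqrt{n_2n_3}\le5$. Any obstruction will do, since its weight is at most $N/2$.

*Case 2: $3\le n_2\le5$.* Take $q=3$. Let $\ell$ be the smallest even number among $n_1,n_2,n_3$, or $n_3$ if all three are odd. Let $m,n$ be the other two. The basic example applies.

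*Case 3: $n_2=2$ and $d\ge4$.* It suffices to treat $n_1\times2\times2\times2$. Let $|x|$ be the number of coordinates equal to 2, and let $\varphi_x=|x|/3$. On $\{1,2\}^4$ put
$$u_x=\tfrac13,\ -1,\ 1,\ -\tfrac13,\ -1\qquad\text{for }|x|=0,1,2,3,4\text{ respectively}.$$
For $x_1\ge3$ put $u_x=(-1)^{x_2+x_3+x_4}$. All margins vanish, and the sum in the definition of an obstruction is $-4/3$ modulo 1. ∎

Lemmas 2.2 through 2.4 prove the following theorem except for its upper bound, which will come from the algorithm of section 3.

THEOREM 2.5 (Gap Theorem). *Let $d\ge3$ and $n_1\ge\cdots\ge n_d\ge2$. If the format is $n_1\times2\times2$, then $\gamma=\gamma_0=0$. Otherwise*

$$\frac1{27}\cdot\frac{\sqrt{n_2n_3}}{N}\ \le\ \gamma,\ \gamma_0\ \le\ C_d\,\frac{\sqrt{n_2n_3}}{N},$$

*where $C_d$ depends only on $d$. For fixed $d$ and rational data, a three-valued dual solution whose relative gap meets the upper bound can be found in expected polynomial time.*

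For cubic tables, the order of this guarantee is also a barrier to approximating $D(a)$ itself.

THEOREM 2.6. *There is $c>0$ such that, for $n\times n\times n$ tables of integers, it is NP-hard to find a feasible $w$ for (D) with $\langle a,w\rangle\ge(1-c/n^2)D(a)$. The same holds without the order restriction.*

PROOF: A *matching* is a set of cells with at most one in each slice. Petrank [15] proved that there are constants $h$ and $\delta>0$ with the following property. For sets $T\subseteq\{1,\dots,n\}^3$ with at most $h$ cells in each slice, it is NP-hard to distinguish those containing a matching of size $n$ from those whose matchings have size at most $(1-\delta)n$. We may assume that $n\ge2h$. By adding an isolated cell if necessary and halving $\delta$, we may assume that $n$ is odd.

The $n^2$ diagonals $\{(i,i+j,i+k):i\bmod n\}$ partition $X$, and each meets every slice once. At most $hn$ of them meet $T$. Put $a=1$ on $(n^2-1)/2$ diagonals which miss $T$, put $a=0$ on $T$, and put $a=-1$ elsewhere. Every margin of $a-\mathbf 1_T$ is $-1$. If $T'\subseteq T$ is a matching of size $n$, the table $a-\mathbf 1_T+\mathbf 1_{T'}$ shows that $D_0(a)=\|a\|_1$.

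Conversely, let $w$ satisfy (D-1), have zero margins, and have value $\|a\|_1-\lambda$. It differs from $a$ in at most $\lambda$ cells outside $T$. Call the slices through these cells bad. In any other slice, the nonnegative integers $w_x+1$ with $x\in T$ have sum 1.

Thus at least $n-\lambda$ slices of factor 1 are not bad, and each supplies one cell of $T$ with $w_x=0$. At most $2h\lambda$ of these cells lie in bad slices, and the rest form a matching. In the second of Petrank's alternatives it follows that $\lambda\ge\delta n/(2h+1)$. Since $\|a\|_1\le n^3$, any positive $c<\delta/(2h+1)$ works for $D_0$. By (2.2) it works for $D$. ∎

## 3. Algorithm

The plan is to start from a real dual optimum, set a few cells aside, round the table as a flow between the first two factors, and then repair the margins which the rounding has disturbed. The argument covers both problems at once.

Let $z$ be the residual table of an optimal fit, with $F=\|z\|_1>0$, and let $w^*$ be a maximizer in Lemma 2.1. A table $w$ is *admissible in factor $t$* if all $b^t_i(w)\ge0$, with equality whenever $b^t_i(w^*)=0$. If $w$ is admissible in every factor, then $\langle a,w\rangle=\langle z,w\rangle$ by (2.1) and Condition B. By Condition A, the *loss* of $w$ can be written
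$$L(w)=F-\langle z,w\rangle=\langle z,w^*-w\rangle .$$
It is nonnegative on $[-1,1]^X$.

Put
$$q=\bigl\lceil\sqrt{n_2/n_3}\,\bigr\rceil,\qquad H=qn_3,\qquad\varepsilon=H/N,\qquad M=N/n_2 .$$
Then

$$n_2/q\le H\le2\sqrt{n_2n_3},\qquad H\varepsilon\le4/n_1,\qquad H/M\le2/\sqrt{n_1}.\tag{3.1}$$

We must find a table satisfying (D-1), admissible in every factor, with loss $O(\varepsilon F)$. All implied constants depend only on $d$. If $n_1$ is bounded in terms of $d$, then $w=0$ will do. So we assume that $n_1$ is sufficiently large. In particular every quantity $O(H)$ below is at most $M/16$.

Call the slices of factor 1 *columns*, those of factor 2 *rows*, and all other slices *layers*. The network has a node for each row and each column. Its arcs are:

- for each cell $x$, a *cell arc* from row $x_2$ to column $x_1$;
- an arc from row $i+1$ to row $i$, for $1\le i<n_2$;
- an arc from column $j$ to column $j+1$, for $1\le j<n_1$.

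This is the network of [1] with parallel cell arcs. A table with $w(X)=0$ gives a circulation with the values $w_x$, $b^2_i(w)$ and $b^1_j(w)$ on these arcs respectively.

A *rounding* of a flow $f$ is a random integer flow with mean $f$ whose value on each arc is the floor or the ceiling of that of $f$. A circulation in any network has a rounding which is always a circulation. The next lemma gives up conservation at a few cheap rows in order to control the layers.

LEMMA 3.1. *Let the rows have prices $p_i\ge0$. Every circulation in this network has a rounding of which every outcome satisfies the following.*

*(a) The sum over each layer changes by at most $96dq$.*

*(b) Flow is conserved outside a set $U$ of rows, the imbalance at each node of $U$ is at most 1 in absolute value, and $\sum_{i\in U}p_i\le(68/q)\sum_ip_i$.*

PROOF: Start with $U=\emptyset$. An arc is *live* if its current value is not an integer. A layer is *active* if it contains more than $96dq$ live cells. If $E$ is the number of live cells, the number $k$ of active layers is at most $E/(96q)$.

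Let $V$ be the space of flows supported on the live arcs and conserved outside $U$. Suppose that a nonzero element of $V$ has sum zero on every active layer. Move along it or its negative until a live arc becomes integral, choosing the sign with probabilities that make the mean change zero. Repeat as long as possible.

If live arcs remain and no move is possible, we are *stuck*, and $\dim V\le k$. We then enlarge $U$ as follows.

*Threads.* In the graph of live arcs, identify all nodes of $U$. The cycle space of the resulting graph is $V$. No node outside $U$ has degree one. So the graph contains a cycle, and hence $k\ge1$ and $E>0$.

Cut the graph at the identified node and at all nodes of degree at least three. It falls into paths and cycles, which we call threads. A component with no cutting node is a single cycle. A component with $v\ge1$ cutting nodes and $s$ threads has $2s\ge3(v-1)$, so its cycle space has dimension $s-v+1\ge s/3$. Hence there are at most $3k$ threads.

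*Pieces.* Along each thread mark off consecutive pieces, leaving fewer than $12q$ cell arcs over. Each piece consists of three consecutive segments with exactly $4q$ cell arcs each. The number $J$ of pieces satisfies
$$\frac E{12q}\ge J\ge\frac E{12q}-3k\ge\frac E{24q}.$$
Every cell arc has a row as an end, so a segment has at least $(4q-2)/2\ge q$ rows among its interior nodes. Different segments have disjoint interiors.

Pick a cheapest interior row in the first and in the third segment of each piece. Let the price of the piece be the larger of the two prices. Number the pieces by decreasing price, and let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the row prices in order. Each piece contains $q$ interior rows at least as expensive as itself, so piece $j$ has price at most $p_{(jq)}$.

Add to $U$ the two picked rows of every piece with $j\ge J/2$. This adds at most $2p_{(jq)}$ to the price of $U$ for each such $j$, and these indices satisfy

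$$E/(48q)\le j\le E/(12q).\tag{3.2}$$

*Progress.* In each chosen piece consider the path between its two new nodes of $U$. There are at least $E/(48q)$ such paths. They have no arc in common, and each contains at least $4q$ cell arcs. Until $U$ is enlarged again, conservation at the interior nodes forces all arcs of such a path to become integral together.

The paths which remain live give independent elements of $V$. So at most $E/(96q)$ of them are live when we are next stuck. By then at least $4q\cdot E/(96q)=E/24$ cells have become integral.

Thus $E$ falls at least by the factor $23/24$ between enlargements, and the process ends. Since $(24/23)^{33}>4$, a given $j$ satisfies (3.2) in at most 34 enlargements. Therefore
$$\sum_{i\in U}p_i\le68\sum_jp_{(jq)}\le\frac{68}q\sum_ip_i .$$

A node entering $U$ is balanced and meets exactly two live arcs, each of which later changes by less than 1. Its final imbalance is therefore an integer of absolute value less than 2. A layer sum is constant while the layer is active, and changes by at most $96dq$ afterwards. ∎

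For $t\ge2$, call $i\in\{0,\dots,n_t\}$ a *mark* of factor $t$ if $b^t_i(w^*)\le M/8$. Both $0$ and $n_t$ are marks. If $i<i'$ are consecutive marks, the set $B=\{x:i<x_t\le i'\}$ is a *band* of factor $t$. It satisfies $|B|\ge M$ and $|w^*(B)|\le M/8$.

Say that $w$ is *near in factor $t$* if $|b^t_i(w)-b^t_i(w^*)|\le M/16$ for all $i$. Such a table has $|w(B)|\le|B|/4$ for each band of that factor. Its partial sums are positive away from the marks, so its admissibility in factor $t$ need only be checked at the marks.

LEMMA 3.2. *Let $w$ be near in a factor $t\ge2$, and let $\|w\|_\infty\le\kappa$ with $\kappa\ge1$. Let $R\subseteq X$ have at most $M/8$ cells. Let $y$ be a function on the bands of factor $t$, with sum zero and $\|y\|_1\le M/2$. Put $\eta=4d\|y\|_1/N$. Then there is a table $g$ with $g(B)=y(B)$ for these bands and zero margins in all other factors, such that*
$$\|w+g\|_\infty\le\kappa+\eta,\qquad |g_x|\le\frac{4|y(B)|}{|B|}+\eta\ \ (x\in B),\qquad|g_x|\le\eta\ \ (x\in R).$$

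PROOF: Put $\rho_x=\kappa-w_x\operatorname{sgn}y(B)$ for $x\in B\setminus R$, and $\rho_x=0$ on $R$. Then $0\le\rho_x\le2\kappa$ and
$$\rho(B)\ge\kappa|B|-|B|/4-2\kappa|R|\ge\kappa|B|/2\ge|y(B)|.$$
Define $h_x=y(B)\rho_x/\rho(B)$ for $x\in B$. This table has the required band sums and vanishes on $R$. It satisfies $\|w+h\|_\infty\le\kappa$ and $|h_x|\le4|y(B)|/|B|$.

A slice of another factor $t'$ meets $B$ in $|B|/n_{t'}$ cells. So the mean of $h$ on that slice is at most $4\|y\|_1/N$ in absolute value. Obtain $g_x$ by subtracting from $h_x$ the means of $h$ on the $d-1$ slices of other factors through $x$. Since $h(X)=0$, each subtraction annuls the margins of its own factor and changes no other margin. ∎

We also use expanders [16, Lemma 2.1]. For every $k\ge2$ one can construct in polynomial time a multigraph $G_k$ on $\{1,\dots,k\}$, with degrees bounded by an absolute constant, in which at least $|S|$ edges leave every set $S$ of at most $k/2$ vertices. (Delete loops, and repeat edges to raise the expansion constant to 1.)

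Fix the constants
$$K=8+16d,\qquad\Lambda_0=2176\,dK^2,\qquad\Lambda=96d+\Lambda_0+4K+1 .$$
Give each band $B$ of factor 2, and each row in it, the price
$$p(B)=\frac FN+\frac1{|B|}\sum_{x\in B}|z_x| .$$

**Rounding algorithm 3.3.**

*Step 1 (Reserve).* For each $t\ge3$ take $G_{n_t}$ with every edge repeated $\Lambda\lceil H/n_t\rceil$ times. For each edge $\{i,i'\}$ choose the other $d-1$ coordinates uniformly and independently. This gives a pair of cells which differ only in coordinate $t$, where they have the values $i$ and $i'$. Let $R$ be the union of all pairs.

*Step 2 (Clear).* Lay the positive entries of $w^*$ end to end on $[0,\|w^*\|_1/2)$ in order of their columns. Do the same with the absolute values of the negative entries. Let $\lambda_{xx'}$ be the length of the overlap of the intervals of a positive cell $x$ and a negative cell $x'$. Then
$$w^*=\sum\lambda_{xx'}(\mathbf 1_x-\mathbf 1_{x'}).$$
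Let $v$ be the sum of the terms with $x\in R$ or $x'\in R$. Start from $w^*-v$ and $\kappa=1$. For $t=2,\dots,d$ in turn, add the table given by Lemma 3.2 with $y(B)=v(B)$, and increase $\kappa$ by $\eta$. Divide the result by the final $\kappa$ to get $w^{(1)}$.

*Step 3 (Round).* Apply Lemma 3.1 to the circulation of $w^{(1)}$, and let $w^{(2)}$ be the resulting table on the cell arcs. Return to Step 1 unless the pairs are disjoint, $w^{(2)}$ vanishes on $R$, and
$$L(w^{(2)})+\sum_{x\in R}|z_x|\le C'\varepsilon F.\tag{3.3}$$
The constant $C'$ is chosen in Proposition 3.5.

*Step 4 (Repair the rows).* Merge the rows of each band into one node, deleting the arcs between them. Let $e(B)$ be the outflow minus the inflow at $B$. Add a root node with an arc to each band $B$ carrying $e(B)$. We now have an integer circulation $(w,b,c,e)$, where $b$ and $c$ are the flows between bands and between columns.

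While $e\ne0$, make the following *repair*. Choose bands with $e(B)>0>e(B')$. Apply Lemma 3.2 with $t=2$, $\kappa=1$, and $y$ equal to $-1$ at $B$, to $1$ at $B'$, and to $0$ elsewhere. Round the circulation
$$(w+g,\ b,\ c,\ e+y)/(1+\eta)$$
to an integer circulation. Let $w'$ be its table and let $\Delta_x=|w'_x-w_x|$.

The *load* of a layer $S$ is the sum of $\Delta(S)$ over the earlier repairs. A layer of factor $t$ is *full* if its load is at least $\Lambda_0H/n_t$. Accept the new circulation if

$$\Delta(X)\le4K,\qquad\sum_x|z_x|\Delta_x\le4K\bigl(p(B)+p(B')\bigr),\qquad\Delta=0\text{ on }R\text{ and on all full layers}.\tag{3.4}$$

Otherwise draw the rounding again. When $e=0$, call the table $w^{(3)}$.

*Step 5 (Repair the layers).* Put $(0,0)$, $(1,-1)$ or $(-1,1)$ on each reserved pair, so that the resulting table $w^{(4)}$ has $b^t_i(w^{(4)})=\lfloor b^t_i(w^{(1)})\rfloor$ for all $t\ge3$ and all $i$.

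Propositions 3.4 through 3.7 show that the steps can be carried out and that $w^{(4)}$ is the table we want. We first note that a slice of factor $t\ge3$ meets $O(H/n_t)$ pairs belonging to that factor, each in a uniformly chosen cell. Hence

$$|R|=O(H),\qquad\Pr(x\in R)=O(\varepsilon)\ \text{ for every }x.\tag{3.5}$$

The $O(H)$ pairs are independent, so the same bound shows that they are disjoint with probability $1-O(H\varepsilon)$.

PROPOSITION 3.4. *The table $w^{(1)}$ lies in $[-1,1]^X$ and is admissible in every factor. It satisfies $\|w^{(1)}-w^*\|_1=O(H)$, and $|w^{(1)}_x|=O(\varepsilon)$ on $R$. For every $x$ we have $\mathbb E|w^{(1)}_x-w^*_x|=O(\varepsilon)$.*

PROOF: In the first $j$ columns the positive mass of $w^*$ is at least the negative mass. So if $\lambda_{xx'}>0$ and $x'_1\le j$, then $x_1\le j$. When $b^1_j(w^*)=0$ the two masses agree, and the converse holds as well. Thus every term in the decomposition of $w^*$ is admissible in factor 1, and so is $w^*-v$.

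The table $w^*-v$ lies in $[-1,1]^X$ and vanishes on $R$. Moreover $v(X)=0$ and $\|v\|_1\le2|R|$. The coefficients of the terms containing a given cell add up to at most 1, so $\mathbb E|v_x|=O(\varepsilon)$ by (3.5).

In each use of Lemma 3.2 we have $\eta=O(\varepsilon)$ and $\|g\|_1=O(H)$. All intermediate tables are therefore near, and the lemma applies. Also $|g_x|=O(\varepsilon)$ on $R$, and for $x\in B$,
$$\mathbb E|g_x|\le4\,\mathbb E|v(B)|/|B|+O(\varepsilon)=O(\varepsilon).$$

Before the division, the table has the column sums of $w^*-v$, and it has the band sums of $w^*$ in every factor $t\ge2$. Hence it is admissible in every factor. Division by $\kappa=1+O(\varepsilon)$ preserves admissibility, brings the table into $[-1,1]^X$, and changes each entry by $O(\varepsilon)$. ∎

PROPOSITION 3.5. *For a suitable $C'=C'(d)$, the test in Step 3 succeeds with probability at least $1/3$. At the start of Step 4,*
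$$\sum_B|e(B)|\,p(B)\le136\,\varepsilon F,\qquad\|e\|_1\le136H,\qquad|b^2_i(w^{(2)})-b^2_i(w^*)|=O(H).$$

PROOF: The loss is affine and the rounding is unbiased. Proposition 3.4 and (3.5) thus show that the left side of (3.3) has mean $O(\varepsilon F)$. It is nonnegative, so Markov's inequality gives (3.3) with probability at least $1/2$ for a suitable $C'$.

Given $R$, the probability that $w^{(2)}$ does not vanish on $R$ is at most $\sum_{x\in R}|w^{(1)}_x|=O(H\varepsilon)$. By (3.1), this probability and that of two pairs meeting are $O(1/n_1)$. This proves the first assertion.

Each row has $M$ cells, so the row prices add up to $2Fn_2/N$. Lemma 3.1 and (3.1) give $\sum_{i\in U}p_i\le136\varepsilon F$. Every price is at least $F/N$, so $|U|\le136H$. The two bounds on $e$ follow.

Finally, $b^2_i(w^{(2)})$ differs by at most $|U|$ from the rounded flow on the arc from row $i+1$ to row $i$. That flow is within 1 of $b^2_i(w^{(1)})$, and Proposition 3.4 gives the last bound. ∎

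PROPOSITION 3.6. *Step 4 makes at most $68H$ repairs, and each rounding in it is accepted with probability at least $1/4$. The table $w^{(3)}$ satisfies (D-1), vanishes on $R$, and is admissible in factors 1 and 2. Its loss is at most $L(w^{(2)})+544K\varepsilon F$. Its sum over a layer of factor $t$ differs from that of $w^{(1)}$ by at most $(\Lambda-1)H/n_t$.*

PROOF: Dividing an integer by $1+\eta$ and rounding cannot increase its absolute value or reverse its sign. So a repair lowers both $|e(B)|$ and $|e(B')|$ by at least 1, and raises $|e|$ at no band. There are therefore at most $68H$ repairs.

Together the repairs change the table by at most $272KH$ in $L_1$ norm. Hence it stays near in factor 2, and Lemma 3.2 always applies. The division by $1+\eta$ ensures that (D-1) persists.

Since $w_x$ is an integer, both possible values of $w'_x$ lie weakly on the same side of it. With $\eta=8d/N$, this gives
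$$\mathbb E\Delta_x=\Bigl|\frac{w_x+g_x}{1+\eta}-w_x\Bigr|\le\frac{4\cdot\mathbf 1_B(x)}{|B|}+\frac{4\cdot\mathbf 1_{B'}(x)}{|B'|}+\frac{16d}N .$$
Consequently
$$\mathbb E\Delta(X)\le K,\qquad\mathbb E\sum_x|z_x|\Delta_x\le K\bigl(p(B)+p(B')\bigr),\qquad\mathbb E\Delta(R)\le\frac{K|R|}M\le\frac18,$$
where the last inequality uses that $n_1$ is large. Also $\mathbb E\Delta(S)\le K/n_t$ for each layer $S$ of factor $t$.

In each factor the proportion of full layers is at most $272K/\Lambda_0=1/(8dK)$. The expected change on all full layers is thus at most $1/8$. As $\Delta$ is integral, Markov's inequality shows that each of the three conditions in (3.4) fails with probability at most $1/4$.

The flows $b$ and $c$ begin as roundings of partial sums of $w^{(1)}$. They remain nonnegative, and they vanish wherever the corresponding partial sums of $w^*$ vanish. When $e=0$, they are the partial sums of $w^{(3)}$ at the marks of factor 2 and at all indices of factor 1. This proves admissibility in these two factors.

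The bound on the loss follows by summing the second condition of (3.4) and using Proposition 3.5.

A full layer is never changed again, so no load in factor $t$ exceeds $\Lambda_0H/n_t+4K$. Step 3 changed each layer sum by at most $96dq$. Since $H/n_t\ge q\ge1$ for $t\ge3$, the last assertion follows. ∎

PROPOSITION 3.7. *Step 5 can be carried out. The table $w^{(4)}$ satisfies (D-1), is admissible in every factor, and has loss $O(\varepsilon F)$.*

PROOF: Fix $t\ge3$. The desired margins are $\lfloor b^t_i(w^{(1)})\rfloor-\lfloor b^t_{i-1}(w^{(1)})\rfloor$, and they are within 1 of the margins of $w^{(1)}$. The corrections needed in $w^{(3)}$ are therefore integers with sum zero and absolute value at most $\Lambda H/n_t$.

Their sum over a set $S$ of indices is at most $\min(|S|,n_t-|S|)\,\Lambda H/n_t$ in absolute value. This does not exceed the number of edges leaving $S$ in the multigraph of Step 1. By the max-flow min-cut theorem, the corrections are the net outflows of a flow with values $0,\pm1$ on that multigraph.

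For a unit sent from $i$ to $i'$, put $1$ on the cell of the pair with $x_t=i$ and $-1$ on the other cell. This changes no margin of any other factor. The pairs are disjoint and $w^{(3)}$ vanishes on them, so (D-1) holds.

Floors of admissible partial sums are again nonnegative and vanish where required. So $w^{(4)}$ is admissible in every factor. This step increases the loss by at most $\sum_{x\in R}|z_x|$. By (3.3) and Proposition 3.6,
$$L(w^{(4)})\le(C'+544K)\,\varepsilon F.\qquad∎$$

PROPOSITION 3.8. *For fixed $d$ and rational data, the algorithm takes expected polynomial time.*

PROOF: The tables $z$ and $w^*$ come from a linear program. Each move in Lemma 3.1 makes an arc integral. Its direction solves a linear system with coefficients $0,\pm1$, so it can be taken integral and of polynomial bit length. A move multiplies the common denominator of the flow by at most one entry of its direction, so all numbers keep polynomial length.

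The same moves, with no layers and $U=\emptyset$, round the circulations in Step 4. Step 5 consists of maximum flow computations. By Propositions 3.5 and 3.6, every repeated trial succeeds with probability at least $1/4$. ∎

The output $w^{(4)}$ is feasible for the three-valued dual, and $\langle a,w^{(4)}\rangle=F-L(w^{(4)})$. Since $\varepsilon\le2\sqrt{n_2n_3}/N$, Propositions 3.7 and 3.8 complete the proof of Theorem 2.5.
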